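# A SHORT PROOF OF IRI'S THEOREM ON TRANSPORTATION-NETWORK PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND HISTORICAL NOTE

Suppose that a commodity is to be sent through a finite network, and that branch $\kappa$ can carry up to $c_\kappa$ units at a price $e_\kappa\ge 0$ per unit. For each total amount $s\ge0$ one asks for

$$f(s)=\min\sum_\kappa e_\kappa x_\kappa \tag{1.1}$$

under the conditions

$$0\le x_\kappa\le c_\kappa,\qquad \text{net outflow}=\begin{cases}s&\text{at the input node},\\-s&\text{at the output node},\\0&\text{elsewhere.}\end{cases}\tag{1.2}$$

Iri [1] solved this problem for all $s$ at once by alternating two steps. One raises the node "voltages" by a shortest-path computation. The other raises the "current" along the cheapest routes, under a rule that temporarily closes any branch driven to a bound. His main theorem is that this process ends after finitely many operations and yields $f$, together with an optimal current for every feasible $s$. The data may be arbitrary reals, capacities may be infinite, and routes may be chosen freely within the rule.

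Augmentation along cheapest routes was found independently by Jewell [2] and by Busacker and Gowen [3]. That it preserves optimality is now proved in two ways. One uses negative cycles and flow decomposition [4], and needs some care in its details [5]. The shorter one uses node potentials [6], [7], [8], and we follow it.

For integral capacities and bounded flow, finiteness is immediate. For real capacities it is not, since unrestricted augmentation may continue forever even when all costs vanish [9]. The finiteness proofs known to us have two levels.

1. Only finitely many augmentations occur at one voltage. Iri shows this by following the faces of a polyhedron. The usual modern argument prescribes routes with fewest arcs and applies the analysis of Edmonds and Karp [7]; see [10, §1.3].
2. Only finitely many voltages occur, because the input voltage increases and is always one of finitely many path lengths.

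We replace both levels by one count. Whenever the closed branches are reopened, the amount of current is determined by which branches are empty and which are full. Since that amount keeps growing, no such pattern recurs, *whatever has happened to the voltages in between*. With $n$ branches this gives at most $3^n$ reopenings in the whole process. The argument takes two paragraphs (§3.5), and the remaining assertions follow from one inequality and the shortest-path recursion.

The ingredients have precedents, and we claim only the simplification. A pattern is essentially a face in Iri's sense. For maximum flows, Johnson [11] keeps the solutions basic. Closest, as we recall it, is the "arc discrimination" argument in Rockafellar [12], which uses the fact that a cut with all its branches at their bounds carries one of finitely many values. We have not seen this fact applied to Iri's entire process so as to make the second level unnecessary. Theorems 1 and 2 below are classical. No result from the literature is assumed in the proofs.

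## 2. PROBLEM

**2.1. The network.** The nodes are $1,\dots,m$, with $m\ge2$. Node $1$ is the *input* and node $m$ the *output*. Branch $\kappa$ $(\kappa=1,\dots,n)$ leads from a node $\kappa^-$ to a different node $\kappa^+$, and parallel branches are allowed. Each branch has a real cost $e_\kappa$ and bounds

$$-\infty\le l_\kappa<c_\kappa\le\infty .$$

Problem (1.1)–(1.2) is the case $l_\kappa=0$, $e_\kappa\ge0$. The wider setting, which occurs in [1, §4.7], needs no additional argument, provided a starting point as in §3.1 is given.

**2.2. Currents.** A *current* is a vector $x\in\mathbb R^n$ with $l_\kappa\le x_\kappa\le c_\kappa$ whose net outflow vanishes at nodes $2,\dots,m-1$. Its *value* $|x|$ is the net outflow at node $1$, and its cost is $e\cdot x$. We write $f(s)$ for the least cost of a current of value $s$. Branch $\kappa$ is *free* if $l_\kappa<x_\kappa<c_\kappa$.

For every current $x$ and every $p\in\mathbb R^m$ with $p_m=0$,

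$$\sum_\kappa (p_{\kappa^-}-p_{\kappa^+})\,x_\kappa=p_1|x| , \tag{2.2.1}$$

because the coefficient of $p_a$ on the left is the net outflow at $a$. We use this identity once for optimality and once for finiteness.

## 3. SOLUTION

**3.1. Dual variables.** A *voltage* is a vector $u\in\mathbb R^m$ with $u_m=0$. Put

$$r_\kappa=e_\kappa-u_{\kappa^-}+u_{\kappa^+},$$

and call branch $\kappa$ *tight* if $r_\kappa=0$. A current $x$ and a voltage $u$ are *compatible* if

$$r_\kappa>0\ \Rightarrow\ x_\kappa=l_\kappa,\qquad r_\kappa<0\ \Rightarrow\ x_\kappa=c_\kappa. \tag{3.1.1}$$

In particular, free branches are tight. The process starts from any compatible pair. For (1.1)–(1.2), the pair $x=0$, $u=0$ will do.

**Theorem 1.** *If $x$ and $u$ are compatible, then every current $y$ satisfies*

$$e\cdot y-e\cdot x\ \ge\ u_1\,(|y|-|x|), \tag{3.1.2}$$

*with equality if and only if $y$ is compatible with $u$.*

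*Proof:* By (2.2.1), the left side minus the right side is $\sum_\kappa r_\kappa(y_\kappa-x_\kappa)$. By (3.1.1), every term is non-negative. All terms vanish exactly when $y$ agrees with $x$ on the non-tight branches, that is, when $y$ satisfies (3.1.1). ∎

Given $x$, let branch $\kappa$ supply an *arc* $\kappa^-\to\kappa^+$ of length $e_\kappa$ if $x_\kappa<c_\kappa$, and an arc $\kappa^+\to\kappa^-$ of length $-e_\kappa$ if $x_\kappa>l_\kappa$. Walks follow arcs, and a *path* is a walk with no repeated node. Condition (3.1.1) can be restated as

$$u_a\le\theta+u_b\quad\text{for every arc } a\to b \text{ of length }\theta. \tag{3.1.3}$$

Equality holds exactly when the branch is tight. Summing along a walk, we obtain for a compatible pair

$$\text{length of a walk from } a \text{ to } b\ \ge\ u_a-u_b, \tag{3.1.4}$$

with equality exactly when all branches of the walk are tight.

**3.2. Current-increasing step.** Here the voltage is held fixed. A *route* is a path from $1$ to $m$ whose branches are all tight. To *augment* along it, add $\delta$ on the branches traversed forwards and subtract $\delta$ on those traversed backwards, letting $\delta$ grow from $0$ as far as the bounds allow. The definition of the arcs ensures that some $\delta>0$ is allowed. The value rises by $\delta$. Since only tight branches change, every current passed through is compatible with the voltage.

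If $\delta$ can grow without limit, the whole process stops. Otherwise at least one branch of the route arrives at a bound.

Iri's rule divides the augmentations into *rounds*. A round begins with all branches open. After each augmentation, those branches of the route that have arrived at a bound are *closed*. Routes may be chosen arbitrarily, but must use open branches only. The round is complete when no such route remains.

The current-increasing step performs rounds for as long as there is a route with all branches open. Thus every round contains an augmentation.

**3.3. Voltage-increasing step.** Here the current is held fixed. Starting from $v^0=(\infty,\dots,\infty,0)$, compute

$$v^{i+1}_a=\min\Bigl\{v^i_a,\ \min_{a\to b}\,(\theta+v^i_b)\Bigr\}, \tag{3.3.1}$$

where the inner minimum is over the arcs leaving $a$, and $\theta$ is the length of the arc. This is Iri's $\Theta$-matrix iteration, or Bellman's recursion [13]. Put $v=v^{m-1}$. It depends only on $x$, and some of its entries may be infinite.

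**Theorem 2.** *Let $x$ and $u$ be compatible.*

(i) *We have $v^i=v$ for all $i\ge m-1$. Moreover $v_a\ge u_a$, with equality if and only if a path of tight branches leads from $a$ to $m$.*

(ii) *For every real $M\ge0$, the vector $w(M)$ with entries $\min(v_a,\,u_a+M)$ is a voltage compatible with $x$.*

*Proof:* By induction, $v^i_a$ is the least length of a walk from $a$ to $m$ with at most $i$ arcs, or $\infty$ if there is none. By (3.1.4), closed walks have non-negative length, so cutting them out never lengthens a walk. Hence, for $i\ge m-1$, $v^i_a$ is the least length of a path from $a$ to $m$. In particular $v_m=0$. The rest of (i) is (3.1.4) with $b=m$.

As a fixed point of (3.3.1), $v$ satisfies the inequalities (3.1.3). So does $(u_a+M)_a$, and therefore so does the entrywise minimum of the two. This minimum is finite and vanishes at $m$, which proves (ii). ∎

If $v_1=\infty$, the process stops. Otherwise we replace $u$ by $w(M)$, with $M$ so large that $w(M)_a=v_a$ wherever $v_a$ is finite, and that no branch between a node of finite $v$ and a node of infinite $v$ is tight. The latter is possible because $r_\kappa$ on such a branch equals $\pm M$ plus a constant for large $M$.

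The number $M$ only stands in for Iri's infinite voltages. A path of tight branches ending at $m$ never meets a node of infinite $v$, so the routes are the same as his.

Now apply Theorem 2 (i) to the new voltage. It shows that a path of tight branches leads to $m$ from every node of finite $v$. In particular:

$$\textit{a voltage-increasing step either stops the process or is followed by a round.} \tag{3.3.2}$$

**3.4. The main theorem.** Start from a compatible pair $(x^{(0)},u^{(0)})$ with a voltage-increasing step, and alternate the two steps. By §§3.2–3.3, the pair remains compatible throughout.

Put $s_0=|x^{(0)}|$ and $\lambda_0=u^{(0)}_1$. Let $u^{(k)}$ be the voltage during the $k$-th current-increasing step, and let $\lambda_k=u_1^{(k)}$. Let $s_k$ be the value at the end of that step, with $s_k=\infty$ if an augmentation is unlimited.

**Theorem 3.** *For any network as in §2.1, any compatible starting pair, and any choice of routes obeying the rule of §3.2, the following hold.*

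(a) *The process stops. At most $3^n$ rounds are completed, and a round contains at most $n$ augmentations.*

(b) *If $K$ is the number of current-increasing steps, then $s_0<s_1<\dots<s_K$ and $\lambda_0\le\lambda_1<\dots<\lambda_K$.*

(c) *Every current passed through has minimum cost for its value, and no current has value greater than $s_K$. For $1\le k\le K$ and finite $s\in[s_{k-1},s_k]$,*

$$f(s)=f(s_{k-1})+\lambda_k(s-s_{k-1}), \tag{3.4.1}$$

*and the minimum-cost currents of value $s$ are exactly the currents of that value compatible with $u^{(k)}$.*

(d) *Let $\Gamma$ be the staircase through $(s_0,\lambda_0),(s_0,\lambda_1),(s_1,\lambda_1),(s_1,\lambda_2),\dots$, ending in a horizontal ray if $s_K=\infty$ and in an upward vertical ray otherwise. A point $(s,\lambda)$ with $s\ge s_0$ and $\lambda\ge\lambda_0$ equals $(|x|,u_1)$ for some compatible pair if and only if it lies on $\Gamma$.*

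Part (a) is proved in §3.5, independently of the other parts.

*Proof of* (b): The $s_k$ increase by (3.3.2). By Theorem 2 (i), $\lambda_{k+1}\ge\lambda_k$, with equality only if $u^{(k)}$ still admits a route when the voltage is recomputed. For $k\ge1$ it does not, since the $k$-th current-increasing step has ended. ∎

*Proof of* (c): The $k$-th current-increasing step passes through a current of each finite value in $[s_{k-1},s_k]$, and all these are compatible with $u^{(k)}$. Theorem 1 gives their optimality and that of $x^{(0)}$. Its equality case gives (3.4.1) and the description of all optimal currents.

If $s_K<\infty$, the process has stopped at a pair $(x,u)$ with $v_1=\infty$. Applying Theorem 1 to $x$ and $w(M)$, we find for every current $y$

$$e\cdot y-e\cdot x\ge(u_1+M)(|y|-s_K)\qquad\text{for all }M\ge0.$$

Hence $|y|\le s_K$. ∎

*Proof of* (d): The augmentations trace the horizontal parts of $\Gamma$. The voltages $w(M)$, $M\ge 0$, trace the vertical parts.

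Conversely, let $(x,u)$ and $(x',u')$ be compatible pairs. Writing (3.1.2) for each against the other and adding gives

$$(u_1-u_1')(|x|-|x'|)\ge0. \tag{3.4.2}$$

Along $\Gamma$, the sum $s+\lambda$ takes every value from $s_0+\lambda_0$ upwards. So if $|x|\ge s_0$ and $u_1\ge\lambda_0$, we may choose $(x',u')$ on $\Gamma$ with $|x'|+u_1'=|x|+u_1$. Then (3.4.2) reads $-(|x|-|x'|)^2\ge0$, and the two points coincide. ∎

The use of $s+\lambda$ as a parameter is Minty's device for monotone relations [14].

**3.5. Proof of finiteness.** The *pattern* of a current records, for each branch, whether it is at its lower bound, free, or at its upper bound. There are at most $3^n$ patterns. Consider the current $x$ at the completion of a round, and let $U$ be the set of nodes joined to node $1$ by free branches, directions being ignored. A free branch is tight, and supplies arcs in both directions. It is also open, since a closed branch stays at its bound for the rest of the round. As no open route remains, $m\notin U$. Taking for $p$ in (2.2.1) the indicator of $U$, we get

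$$|x|=\sum_{\kappa\text{ leaving }U}x_\kappa-\sum_{\kappa\text{ entering }U}x_\kappa . \tag{3.5.1}$$

The pattern determines $U$. It also determines every term of (3.5.1), because no free branch enters or leaves $U$. So it determines $|x|$. But each round strictly increases $|x|$. Hence no two rounds end with the same pattern, and at most $3^n$ rounds are completed in the entire process. Every augmentation closes a branch or stops the process, so a round contains at most $n$ augmentations. By (3.3.2), the process stops. This proves Theorem 3 (a). ∎

## 4. ADDITIONAL NOTES

**4.1. Correspondence with Iri's statements.** Iri's branch variables are $E_\kappa=\max(-r_\kappa,0)$ and $E'_\kappa=\max(r_\kappa,0)$. Tight branches are those in his states B, C and D, and free branches are those in state C. His results are recovered as follows.

| Statement in [1] | Here |
|---|---|
| Convergence within $m-1$ iterations | Theorem 2 (i) |
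| Theorem 1: the new voltage is compatible | Theorem 2 (ii) |
| Theorem 2: it dominates every compatible voltage | Theorem 2 (i), since $v$ does not depend on $u$ |
| Theorem 3: convex combinations remain compatible | (3.1.1) is linear in $x$ for fixed $u$, and (3.1.3) is linear in $u$ for fixed $x$ |
| Theorem 4: each step makes progress | (3.3.2) and Theorem 3 (b) |
| Theorem 5 and uniqueness of the $s$–$u$ relation | (3.4.2) and Theorem 3 (d) |
| Theorem 6: nodes of finite voltage reach the output | The paragraph preceding (3.3.2) |
| §3.5: finiteness for real data | Theorem 3 (a) |

**4.2. What has been dispensed with.** The count in §3.5 does not use the increase of the voltages, the finiteness of the set of path lengths, a bound for the single current-increasing step, or any breadth-first labelling. It does not even need the cut $U$ to be minimal in any sense. The progress of the voltages in Theorem 3 (b) is now a by-product, on which termination does not depend. Flow decomposition, the duality theorem of linear programming, and the max-flow min-cut theorem are not used anywhere.

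**4.3. Size of the bound.** No polynomial can replace $3^n$. Zadeh [15] showed that augmentation along cheapest routes can take exponentially many steps. Disser and Skutella [16, §3.1] give networks with $O(i)$ branches for which $f$ has $2^i$ different slopes, and by (3.4.1) each slope needs its own round. We make no claim that the base $3$ is best possible.

## 5. EXAMPLE

Take four nodes, all $l_\kappa=0$, and the following branches.

| $\kappa$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| ends | $1\to2$ | $1\to3$ | $2\to3$ | $2\to4$ | $3\to4$ | $1\to4$ |
| $c_\kappa$ | 1 | 2 | 1 | 2 | $\sqrt2$ | 1 |
| $e_\kappa$ | 1 | 2 | 1 | 2 | 1 | 5 |

Starting from zero, we find $v=(3,2,1,0)$, and branches 1 to 5 are tight.

*First round.* Send $1$ along $1,2,3,4$, which closes branches 1 and 3. Then send $\sqrt2-1$ along $1,3,4$, which closes branch 5. The only remaining route, $1,3,2,4$, uses a closed branch, so the round is complete. Only branch 2 is free. Thus $U=\{1,3\}$, and (3.5.1) reads $|x|=c_1+c_5-c_3=\sqrt2$. This is not yet the largest value attainable at the present voltage, but the count does not need it to be.

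*Second round.* Send $1$ along $1,3,2,4$, which empties branch 3. Again $U=\{1,3\}$, and now $|x|=c_1+c_5=1+\sqrt2$. No route remains, and the next voltage is $v=(5,2,3,0)$.

*Third round.* Send $1$ along branch 6, so that $|x|=c_1+c_5+c_6=2+\sqrt2$. The next computation gives $v=(\infty,2,\infty,0)$, and the process stops.

By Theorem 3, no larger value is feasible, and

$$f(s)=\begin{cases}3s&(0\le s\le1+\sqrt2),\\[2pt] 5s-2-2\sqrt2&(1+\sqrt2\le s\le2+\sqrt2).\end{cases}$$
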